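# Learning quantum Hamiltonians of bounded width at any temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical Markov random fields can be learned efficiently at any temperature when the total strength of the interactions at each site, the $\ell_1$ width, is bounded. Efficient algorithms for learning a quantum Hamiltonian from its Gibbs state have required more: each qubit must belong to a bounded number of terms. This excludes power-law and all-to-all interactions. We remove that requirement. For a $k$-local Hamiltonian on $n$ qubits with bounded width and unknown terms, we learn all $k$-body couplings to any fixed accuracy from $O(\log n)$ copies, in time $n^{O(k)}$, at any fixed temperature. The same resources recover the interaction graph when the maximal terms are bounded away from zero. A variant learns every coefficient to accuracy $\epsilon$, and hence the state in trace distance, with $\mathrm{poly}(n,1/\epsilon)$ copies and time. For that task we show that $\Omega(n)$ copies are necessary. The algorithms use only nonadaptive single-qubit Pauli measurements.

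## 1 Introduction

The theory of learning classical Gibbs distributions has gradually dispensed with geometric assumptions. Bresler [9] learned Ising models on arbitrary bounded-degree graphs without correlation decay. Klivans and Meka [19] then replaced the degree bound by a bound on the total interaction strength at each site. Under this assumption, the graph of an order-$k$ Markov random field can be learned from $O(\log n)$ samples in time $n^{O(k)}$.

The quantum theory has made only the first of these steps. Hamiltonians can be learned from their Gibbs states in polynomial time at any temperature [2, 10], and recent algorithms also find the interaction graph [5, 20]. All of these results assume bounded degree. That assumption fails for dipolar and van der Waals interactions and for mean-field models, where every pair of qubits interacts. This leaves the following question.

*Can a quantum Hamiltonian be learned efficiently from its Gibbs state, at any temperature, when nothing is known about it except its locality and its width?*

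Let $\mathcal P_k$ be the set of non-identity Pauli strings on $n$ qubits of weight at most $k$, and put $m=|\mathcal P_k|\le(4n)^k$. The learner receives copies of
$$
\rho=\frac{e^{-H}}{\operatorname{tr}e^{-H}},\qquad H=\sum_{P\in\mathcal P_k}h_PP,\qquad \max_{u\in[n]}\sum_{P:\,u\in\operatorname{supp}P}|h_P|\le\gamma. \tag{1}
$$
The coefficients are real. The inverse temperature is absorbed into $H$, so low temperature means large $\gamma$. The learner knows only $k\ge2$ and $\gamma\ge1$. We write $\mathcal C$ for the convex set of Hamiltonians satisfying (1). It contains, for instance, all two-body interactions that decay with a power larger than the dimension of the lattice.

Two obstacles separate this problem from the known cases. First, the neighborhood of a qubit may be the whole system, so one cannot search over the parameters in a small ball around it. Second, classical convex estimators do not carry over directly. The Interaction Screening loss [24] of a candidate $G$ would involve $e^{-G/4}Ae^{G/4}$ for a single-qubit operator $A$. The norm of such an operator can diverge with $n$, even on a lattice [8].

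We use a filtered version of this operator to build a vector field on $\mathcal C$ for each qubit. The field need not be the gradient of a convex function. However, its inner product with $G-H$ dominates a convex measure of the error at that qubit, up to a small additive term. This is enough for projected descent with averaging. The field is a polynomial in $G$ whose coefficients are expectations of low-weight Pauli strings.

Throughout, $C$ denotes a constant depending only on $k$ and $\gamma$. Theorem 1 and Corollary 1 learn all weight-$k$ couplings to accuracy $\epsilon$ from $\exp(\epsilon^{-C})\log n$ copies, in time $n^{O(k)}\exp(\epsilon^{-C})$. Theorem 2 recovers the interaction graph. Even classically, $\Omega(\log n)$ samples are necessary [22], and so is time $n^{\Omega(k)}$ if sparse noisy parities are hard [19]. Theorem 3 learns all coefficients with $(n/\epsilon)^C$ copies and time. We do not obtain logarithmic dependence on $n$ and polynomial dependence on $1/\epsilon$ simultaneously.

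### 1.1 Further Related Work

**Learning from Gibbs states.** Anshu, Arunachalam, Kuwahara and Soleimanifar [1] proved polynomial sample bounds on lattices. Haah, Kothari and Tang [14] gave an optimal algorithm at high temperature. Bakshi, Liu, Moitra and Tang [2] achieved polynomial time at every temperature, and Narayanan [21] improved the exponent. Chen, Anshu and Nguyen [10] reduced the number of copies to $O(\log n)$, with a dependence on $\epsilon$ that is nearly optimal on lattices and much worse on general graphs. Further results for lattices and chains appear in [25, 27, 28]. These algorithms are given a bounded-degree list of terms.

Without a degree bound, Bluhm et al. [7] learn the state in trace distance from polynomially many copies. Their algorithm is not time-efficient.

**Unknown structure.** Structure learning from real-time evolution was developed in [3]. From Gibbs states, Lewis, Tang and Wright [20, Theorem 5.18] learn bounded-degree structure at high temperature. The closest result to ours is due to Bergamaschi [5]. It allows any fixed temperature, for bounded-degree interaction graphs that embed in a lattice of fixed dimension. We assume neither bounded degree nor an embedding.

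**Entropy production.** Our operators $L$ and $W$ below are, up to a scalar, the jump operator and coherent term of a detailed-balance Lindbladian [11, 12]. The positivity in Lemma 2 is an instance of Spohn's inequality [23]. Bergamaschi, Chen and Vazirani [6] expressed such entropy production through squared commutators, and [5] uses stationarity under a candidate Lindbladian as a test for learning. We give a direct proof of the version we need.

**Approximate descent.** Jayakumar, Shukla, Vuffray, Lokhov and Misra [17] learn Ising models by evaluating a polynomial approximation of the screening gradient on a fixed table of moments, and treating the discrepancy as oracle error. We use their technique and their formulation of the table. Descent along a direction that is correlated with the parameter error also underlies GLMtron [18] and Sparsitron [19].

**Notation.** For $X=\sum_PX_PP$, let $\deg X$ be the largest weight of a string that occurs, and let $\|X\|_{\mathsf P}=\sum_P|X_P|$. This norm is submultiplicative. We write $\|X\|$ for the operator norm and $\|X\|_r$ for Schatten norms. Put
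$$
\langle X\rangle=\operatorname{tr}(\rho X),\qquad \|X\|_\rho=\|\rho^{1/4}X\rho^{1/4}\|_2\le\|X\|,\qquad \lambda=2k\gamma,\qquad b=\frac1{2\lambda}.
$$
The three Pauli operators on qubit $u$ form the set $\mathcal A_u$. Once a candidate $G$ is fixed, we write
$$
K=G-H,\qquad \operatorname{ad}_GX=[G,X],\qquad X(z)=e^{izG}Xe^{-izG}.
$$
The constant $C$ may change from line to line, while the constant in $n^{O(k)}$ is absolute. We take $\epsilon,\delta\in(0,1/2]$ and measure time in arithmetic operations.

## 2 Quantum interaction screening with approximate gradients

We treat three tasks in order:

1. Learning the couplings of highest weight (Theorem 1).
2. Learning the interaction graph (Theorem 2).
3. Learning the terms of lower weight (Theorem 3).

All three reduce to estimating the following quantities. Write $Q\succeq P$ if the string $Q$ agrees with $P$ on $\operatorname{supp}P$. In that case $PQ$ is the string $Q$ with those factors deleted. Define
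$$
\partial_PX=\sum_{Q\succeq P}X_Q\,PQ,\qquad \bar h_P=\langle\partial_PH\rangle=h_P+\sum_{Q\succeq P,\ Q\ne P}h_Q\langle PQ\rangle. \tag{2}
$$
We call $\bar h_P$ the *effective coefficient* of $P$. It equals $h_P$ whenever no other term of $H$ extends $P$, and in particular whenever $P$ has weight $k$. Partial derivatives play the same role for classical fields in [19].

### 2.1 Pauli table and measurement model

Our algorithms access the state only through estimates of Pauli expectations.

**Definition 1 (Approximate Pauli table).** A random family $S[P]\in[-1,1]$, indexed by the strings of weight at most $D$, is a *$(D,\tau,\delta)$-table* if, with probability at least $1-\delta$, every entry satisfies $|S[P]-\langle P\rangle|\le\tau$.

Extend the table linearly by $S(X)=\sum_PX_PS[P]$. On the event in the definition,
$$
|S(X)-\langle X\rangle|\le\tau\|X\|_{\mathsf P}\qquad\text{whenever }\deg X\le D. \tag{3}
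$$
Such a table can be obtained from classical shadows [16].

**Lemma 1.** Measure every qubit of $N$ copies of $\rho$ in an independent, uniformly random Pauli basis. If
$$
N\ge2\cdot9^D\tau^{-2}\big(D\log(4n)+\log(2/\delta)\big),
$$
the outcomes determine a $(D,\tau,\delta)$-table. Any one entry can be computed in time $O(ND)$.

*Proof.* Fix a string $P$ of weight $w\le D$. For each copy, record $3^w$ times the product of the outcomes on $\operatorname{supp}P$ if the bases there match $P$, and record zero otherwise. This variable has mean $\langle P\rangle$ and magnitude at most $3^D$. Average over the copies and clip to $[-1,1]$. Hoeffding's inequality and a union bound over at most $(4n)^D$ strings give the claim. ∎

The table is never written out in full. Entries are computed when they are requested.

The algorithm uses two univariate polynomials $p$ and $q$, constructed in Lemma 3. They depend only on $k$, $\gamma$ and a precision parameter $R$. For $G\in\mathcal C$ and a single-qubit Pauli operator $A$, set
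$$
\tilde L=p(\operatorname{ad}_G)A,\qquad \tilde W=q(\operatorname{ad}_G)[G,\tilde L^\dagger\tilde L],
$$
and define the linear map
$$
\mathcal O_{G,A}(X)=-\tilde L^\dagger[X,\tilde L]-\tfrac12[X,\tilde W]. \tag{4}
$$

> **Algorithm 1: Quantum interaction screening from a Pauli table**
>
> **Input:** table $S$, precision $R$, step size $\eta$, number of iterations $T$.
>
> For each qubit $u\in[n]$:
>
> 1. Set $G^1=0$.
> 2. For $t=1,\dots,T$:
>    - Using (9) below, draw a random vector $g^t\in\mathbb R^{\mathcal P_k}$ whose $P$-th coordinate has mean $\sum_{A\in\mathcal A_u}\operatorname{Re}S(\mathcal O_{G^t,A}(P))$.
>    - Let $G^{t+1}$ be the Euclidean projection of the coefficient vector $G^t-\eta g^t$ onto $\mathcal C$.
> 3. Set $\bar G_u=\frac1T\sum_{t=1}^TG^t$.
> 4. For each $P\in\mathcal P_k$ with $\min\operatorname{supp}P=u$, output $\tilde h_P=S(\partial_P\bar G_u)$.

Each qubit keeps its own candidate for the entire Hamiltonian. That candidate need not become accurate away from $u$. The projection is a convex quadratic program in $2m$ variables.

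**Theorem 1.** There is a constant $C=C(k,\gamma)$ with the following property. Let $D=\lceil\epsilon^{-C}\rceil$ and $\tau=\exp(-\epsilon^{-C})$. For every $H\in\mathcal C$, Algorithm 1, run on a $(D,\tau,\delta)$-table with the parameters chosen in the proof, satisfies
$$
\max_{P\in\mathcal P_k}|\tilde h_P-\bar h_P|\le\epsilon
$$
with probability at least $1-2\delta$. In particular, it learns every coupling of weight $k$ to accuracy $\epsilon$. It uses $n^{O(k)}\exp(\epsilon^{-C})\log(1/\delta)$ operations and table lookups.

Neither $D$ nor $\tau$ depends on $n$. Lemma 1 therefore gives the following bound.

**Corollary 1.** The guarantee of Theorem 1 is achieved by nonadaptive single-qubit Pauli measurements on $\exp(\epsilon^{-C})\log(n/\delta)$ copies of $\rho$. The total time is $n^{O(k)}\exp(\epsilon^{-C})\log^2(1/\delta)$.

**Proof of Theorem 1.** We first show that an exact version of (4) is positively correlated with $K=G-H$. We then bound the errors caused by the polynomials and by the table, analyze the descent, and convert its guarantee into one on coefficients.

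The exact inequality holds for arbitrary Hermitian matrices. It is proved in Appendix C.1.

**Lemma 2 (Curvature).** There is a function $\mu\ge0$ on $\mathbb R$, with $\int\mu=1/4$ and $\int_{|t|>t_0}\mu\le e^{-2\pi t_0}$ for all $t_0\ge1$, such that the following holds. For Hermitian $G$ and $B$, put
$$
L=e^{-G/4}Be^{G/4},\qquad W=\int\mu(t)\,[G,L^\dagger L](t)\,dt.
$$
Then
$$
-\operatorname{Re}\langle L^\dagger[K,L]\rangle-\tfrac12\langle[G,W]\rangle\ \ge\ \tfrac1{21}\,\|[K,B]\|_\rho^2. \tag{5}
$$

Taking $B=A$ would leave $L$ uncontrolled. We take instead
$$
B=\int f_R(t)A(t)\,dt,\qquad f_R(t)=e^{-Rt^2}\,\frac{\sin Rt}{\pi t},\qquad R\ge4. \tag{6}
$$
The sine factor keeps $B$ close to $A$. The Gaussian factor makes $L$ depend almost entirely on times $|t|\le2$, even as $R$ grows. The next two lemmas are proved in Appendix A.

**Lemma 3 (Polynomial approximation error).** There are polynomials $p$ and $q$, of degrees at most $CR$ and $e^{CR}$, such that for all $G,H\in\mathcal C$ and every single-qubit Pauli operator $A$:

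- (a) $\|[K,B-A]\|\le Ce^{-bR/2}$;
- (b) $\|L^\dagger[K,L]-\tilde L^\dagger[K,\tilde L]\|\le Ce^{-R}$;
- (c) $\|[G,W-\tilde W]\|\le Ce^{-R}$ and $\|W\|\le Ce^R$.

A *sampler* for $X$ of *order* $D'$ and *size* $M'$ is a random pair $(w,Q)$ with $\mathbb E[wQ]=X$, where $|w|\le M'$ and $Q$ is a Pauli string of weight at most $D'$. Its existence implies $\deg X\le D'$ and $\|X\|_{\mathsf P}\le M'$.

**Lemma 4 (Sampling).** The operator $\tilde L$ has a sampler of order $D_1\le CR$ and size $M_1\le e^{CR}$. The operator $\tilde W$ has one of order $D_2\le e^{CR}$ and size $M_2\le\exp(e^{CR})$. A draw takes time $n^{O(k)}D_1$ and $n^{O(k)}D_2$, respectively.

Lemma 3(c) controls a commutator with $G$, whereas $\mathcal O_{G,A}(K)$ contains a commutator with $K$. The two have the same expectation, because $\rho$ commutes with $H$:
$$
\langle[K,\tilde W]\rangle=\langle[G,\tilde W]\rangle.
$$
Combining this with Lemmas 2 and 3 gives
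$$
\operatorname{Re}\langle\mathcal O_{G,A}(K)\rangle\ \ge\ \tfrac1{21}\|[K,B]\|_\rho^2-Ce^{-R}\ \ge\ \tfrac1{42}\|[K,A]\|_\rho^2-Ce^{-bR}. \tag{7}
$$

We next replace expectations by table entries. Fix a table for which (3) holds. Only the terms of $K$ that overlap a string can fail to commute with it, so $\|[K,X]\|_{\mathsf P}\le4\gamma\deg(X)\|X\|_{\mathsf P}$. Hence
$$
\|\mathcal O_{G,A}(K)\|_{\mathsf P}\le4\gamma(D_1M_1^2+D_2M_2)\le\exp(e^{CR}).
$$
This bound is independent of $n$, although $\|K\|_{\mathsf P}$ may be of order $n$.

Take $D\ge k+\max(2D_1,D_2)$. Take $\tau\le\exp(-e^{CR})$, with $C$ large enough that $\tau\le e^{-R}$ and $\tau\|\mathcal O_{G,A}(K)\|_{\mathsf P}\le e^{-R}$. Then (3) and (7) show that, for every $G\in\mathcal C$ and every $u$,
$$
\sum_{A\in\mathcal A_u}\operatorname{Re}S(\mathcal O_{G,A}(G-H))\ \ge\ \Phi_u(G)-\zeta, \tag{8}
$$
where
$$
\Phi_u(G)=\tfrac1{42}\sum_{A\in\mathcal A_u}\|[G-H,A]\|_\rho^2,\qquad \zeta=Ce^{-bR}.
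$$
The function $\Phi_u$ is a convex quadratic in $G$.

To generate the vector $g$, take for each $A\in\mathcal A_u$ two independent draws $(w_1,Q_1),(w_2,Q_2)$ from the sampler for $\tilde L$, and one draw $(w_3,Q_3)$ from the sampler for $\tilde W$. Set
$$
g_P=-\sum_{A\in\mathcal A_u}\operatorname{Re}\Big(\overline{w_1}\,w_2\,S(Q_1[P,Q_2])+\tfrac12w_3\,S([P,Q_3])\Big). \tag{9}
$$
This takes $O(m)$ lookups and has the mean required by Algorithm 1. Each coordinate is bounded by $M=6M_1^2+3M_2$. By linearity, the left side of (8) equals $\sum_P\mathbb E[g_P](G_P-h_P)$.

The next lemma is the usual regret bound for projected descent. A proof is in Appendix B.

**Lemma 5 (Robustness of descent).** Let $\Phi$ be convex on $\mathcal C$. Suppose that at every step $\|g^t\|_\infty\le M$ and
$$
\sum_P\mathbb E[g_P^t\mid g^1,\dots,g^{t-1}]\,(G_P^t-h_P)\ge\Phi(G^t)-\zeta.
$$
For $\delta'\le1/2$, take $T=\lceil49\gamma^2nmM^2\zeta^{-2}\log(1/\delta')\rceil$ and $\eta=\gamma\sqrt n/(M\sqrt{mT})$. Then the average iterate satisfies $\Phi(\bar G)\le2\zeta$ with probability at least $1-\delta'$.

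With $\delta'=\delta/n$, we obtain $\Phi_u(\bar G_u)\le2\zeta$ for all $u$, except with probability $\delta$. The last ingredient, proved in Appendix C.2, passes from commutators to coefficients.

**Lemma 6 (Coefficient error).** If $G,H\in\mathcal C$, $P\in\mathcal P_k$ and $u\in\operatorname{supp}P$, then
$$
|\langle\partial_P(G-H)\rangle|\le8\gamma\max_{A\in\mathcal A_u}\|[G-H,A]\|_\rho^{1/(k\gamma)}.
$$

Since $\|\partial_P\bar G_u\|_{\mathsf P}\le\gamma$, Lemma 6 and (3) give
$$
|\tilde h_P-\bar h_P|\le\gamma e^{-R}+8\gamma(84\zeta)^{1/(2k\gamma)}. \tag{10}
$$
This is at most $\epsilon$ for $R=C\log(1/\epsilon)$ with $C$ sufficiently large. With that choice, every quantity of the form $e^{CR}$ is at most a constant power of $1/\epsilon$. The stated values of $D$ and $\tau$ follow. There are $nT$ iterations in total, which gives the stated running time. ∎

### 2.2 Structure learning

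The *interaction graph* of $H$ joins two qubits when some nonzero term acts on both. Call the support of a nonzero term *maximal* if it is not strictly contained in the support of another nonzero term. As in [19], only maximal supports need a lower bound on their strength.

**Theorem 2 (Structure recovery).** Suppose every maximal support is the support of a term with $|h_P|\ge\alpha$, where $\alpha\in(0,1]$ is known. Run Algorithm 1 with $\epsilon=\alpha/3$. Join two qubits if both lie in the support of some $P$ with $|\tilde h_P|>\alpha/2$.

With probability at least $1-2\delta$, the result is the interaction graph of $H$. For fixed $k,\gamma,\alpha$, this takes $O(\log(n/\delta))$ copies and time $n^{O(k)}\log^2(1/\delta)$.

*Proof.* Work on the event of Theorem 1. Suppose $u$ and $v$ are not adjacent and both lie in $\operatorname{supp}P$. Then no term extends $P$, so $\bar h_P=0$ and $|\tilde h_P|\le\alpha/3$.

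If $u$ and $v$ are adjacent, both lie in a maximal support. That support carries a term $P$ with $|\bar h_P|=|h_P|\ge\alpha$, so $|\tilde h_P|\ge2\alpha/3$. ∎

### 2.3 Learning terms of lower weight

Theorem 1 cannot hold with $h_P$ in place of $\bar h_P$ for all $P$. Many weak couplings can imitate a field, even in a classical model.

**Proposition 1.** Let $k=2$ and $\gamma=1$. Any procedure that estimates all coefficients of every $H\in\mathcal C$ to accuracy $0.1$, with probability at least $2/3$, needs at least $n-1$ copies.

*Proof.* Put $a=\tanh(1/2)$ and $J=\frac1{n-1}\sum_{v\ge2}\sigma_v^z$. Consider
$$
H_0=-\tfrac12\sum_{v\ge2}\sigma_v^z,\qquad H_1=H_0-\tfrac12\sigma_1^z(J-a).
$$
Both lie in $\mathcal C$, and their coefficients of $\sigma_1^z$ differ by $a/2>0.2$. Their Gibbs states are diagonal. Under the first, the spins are independent, spin $1$ is uniform, and $J$ has mean $a$. By Hoeffding's lemma, the relative entropy of the first state with respect to the second is
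$$
\log\mathbb E_0\cosh\frac{J-a}2\le\frac1{8(n-1)}.
$$
Distinguishing the states with probability $2/3$ requires total variation distance at least $1/3$ between their $N$-fold products. Pinsker's inequality then gives $N\ge16(n-1)/9$. ∎

With polynomially many copies, every coefficient can be learned, and the dependence on $1/\epsilon$ becomes polynomial as well. The exponential cost in Theorem 1 comes entirely from $\tilde W$. We replace that term by a penalty for the failure of $G$ to commute with $\rho$:
$$
\mathcal O'_{G,A}(X)=-\tilde L^\dagger[X,\tilde L]+e^{3R}\,[G,[G,X]]. \tag{11}
$$

**Theorem 3 (Learning all coefficients).** Let $H\in\mathcal C$, and use the measurements of Lemma 1. Each of the following holds with probability at least $1-2\delta$.

- (a) Algorithm 1 with $\mathcal O'$ in place of $\mathcal O$ estimates every $\bar h_P$ to accuracy $\epsilon$. It uses $n^2\epsilon^{-C}\log(n/\delta)$ copies and time $n^{O(k)}\epsilon^{-C}\log^2(1/\delta)$.
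- (b) With $(n/\epsilon)^C\log^2(1/\delta)$ copies and time, one can output $\hat H=\sum_P\hat h_PP$ satisfying $\sum_P|\hat h_P-h_P|\le\epsilon$. Its Gibbs state $\hat\rho$ satisfies $\|\hat\rho-\rho\|_1\le\epsilon$.

The proof uses two further lemmas. A double commutator is also used in [2] to show that a candidate nearly commutes with $H$.

**Lemma 7 (Commutation penalty).** For every Hermitian $G$, we have $\langle[G,[G,K]]\rangle\ge\|[\rho,G]\|_1^2$.

*Proof.* Put $Y=[H,G]=[G,K]$, so that $Y^\dagger=-Y$. Differentiating $\rho^sG\rho^{1-s}$ in $s$ gives $[\rho,G]=-\int_0^1\rho^sY\rho^{1-s}ds$. Therefore
$$
\langle[G,Y]\rangle=\operatorname{tr}([\rho,G]Y)=\int_0^1\|\rho^{s/2}Y\rho^{(1-s)/2}\|_2^2\,ds.
$$
Hölder's inequality with exponents $2/s$, $2$ and $2/(1-s)$ gives $\|\rho^sY\rho^{1-s}\|_1\le\|\rho^{s/2}Y\rho^{(1-s)/2}\|_2$. Integrate over $s$ and apply Cauchy–Schwarz. ∎

**Lemma 8 (Back substitution).** Suppose each qubit lies in at most $\Delta\ge1$ nonzero terms. Suppose also that every $\bar h_P$ is known to accuracy $\epsilon'$, and that (3) holds with $D\ge k$ and $\tau\le\epsilon'/\gamma$. Then every $h_P$ can be computed to accuracy $4(2\Delta)^k\epsilon'$ in time $n^{O(k)}$.

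*Proof.* Set $e_{k+1}=0$ and $e_w=4\epsilon'+2\Delta e_{w+1}$. Process the weights $w=k,\dots,1$ in order. For $P$ of weight $w$, compute
$$
y_P=\tilde h_P-\sum_{Q\succeq P,\ Q\ne P}\hat h_QS[PQ].
$$
Put $\hat h_P=0$ if $|y_P|\le e_w/2$, and $\hat h_P=y_P$ otherwise.

Assume inductively that all higher-weight estimates have error at most $e_{w+1}$ and vanish when the true coefficient does. By (2),
$$
|y_P-h_P|\le\epsilon'+\gamma\tau+\Delta e_{w+1}\le e_w/2.
$$
So $\hat h_P$ has error at most $e_w$ and vanishes if $h_P=0$. Finally, $e_1\le4(2\Delta)^k\epsilon'$. ∎

**Proof of Theorem 3.** Write $x=\|[\rho,G]\|_1$. Lemma 3(c) gives $|\langle[G,W]\rangle|\le Ce^Rx$. By Lemma 7,
$$
e^{3R}\langle[G,[G,K]]\rangle+\tfrac12\langle[G,W]\rangle\ \ge\ e^{3R}x^2-Ce^Rx\ \ge\ -C^2e^{-R}.
$$
Add this to (5) and apply Lemma 3(a,b). This proves (7) with $\mathcal O'$ in place of $\mathcal O$.

By Lemma 9(i) in the appendix, $[G,[G,P]]$ has a sampler of order $3k$ and size $2\lambda^2$ for each $P\in\mathcal P_k$. We use a draw from it, multiplied by $e^{3R}$, for the second term of (11). This replaces the term involving $w_3$ in (9), and the coordinates of $g$ are now bounded by $M\le e^{CR}$.

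Each $\mathcal O'_{G,A}(P)$ has degree at most $CR$. Since $\|K\|_{\mathsf P}\le2\gamma n$, we also have $\|\mathcal O'_{G,A}(K)\|_{\mathsf P}\le ne^{CR}$. Hence (8) holds for $\mathcal O'$ with $D=\lceil CR\rceil$ and $\tau=e^{-CR}/n$. Lemmas 5 and 6 then give (10) as before. Taking $R=C\log(1/\epsilon)$ and applying Lemma 1 proves (a).

For (b), apply (a) with accuracy $\epsilon'=\epsilon/(4m(2m)^k)$, and then Lemma 8 with the trivial bound $\Delta=m$. Every coefficient is obtained to accuracy $\epsilon/m$. The two relative entropies between $\rho$ and $\hat\rho$ sum to $\operatorname{tr}((\rho-\hat\rho)(\hat H-H))$. The quantum Pinsker inequality therefore gives
$$
\|\rho-\hat\rho\|_1^2\le\operatorname{tr}\big((\rho-\hat\rho)(\hat H-H)\big)\le\epsilon\,\|\rho-\hat\rho\|_1.\qquad∎
$$

### 2.4 Learning when no term is weak

The example in Proposition 1 relies on couplings of size $1/n$. Suppose instead that every nonzero coefficient has magnitude at least a known $\alpha$. Then Lemma 8 applies with $\Delta=\lceil\gamma/\alpha\rceil$. Combined with Corollary 1, it learns every coefficient to any fixed accuracy from $O(\log n)$ copies. With accuracy $\alpha/3$, thresholding at $\alpha/2$ identifies the exact list of Pauli terms.

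## 3 Conclusion

Bounded width suffices for efficient learning of local quantum Hamiltonians at every fixed temperature, as it does classically. Two quantitative questions remain. The first is whether the effective coefficients can be learned efficiently from $\mathrm{poly}(1/\epsilon)\log n$ copies. In our argument this would require a cheaper local treatment of $\langle[G,W]\rangle$. The second concerns the exponent $C$, which we have not optimized. In Theorem 3 it inherits a factor exponential in $k\gamma$ from the degree of $p$.

## A Technical Lemmas

### A.1 Locality without a degree bound

We measure how strongly an operator depends on the individual qubits by
$$
c_u(X)=\max_{\sigma\in\mathcal A_u}\|[\sigma,X]\|,\qquad I(X)=\sum_uc_u(X),\qquad \|X\|_*=\|X\|+I(X).
$$
Expanding in Pauli strings gives $\|X\|_*\le(1+2\deg X)\|X\|_{\mathsf P}$. The next lemma combines the standard bound on nested commutators with a Lieb–Robinson argument as in [15].

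**Lemma 9.** Let $G\in\mathcal C$ and let $r\ge1$ be an integer.

- (i) If $X$ has a sampler of order $rk$ and size $M$, then $\operatorname{ad}_G^jX$ has one of order $(r+j)k$ and size $\lambda^jj!\binom{r+j-1}jM$. Each commutator adds $n^{O(k)}$ operations to a draw.
- (ii) Every $X$ satisfies $\|[G,X]\|\le\gamma I(X)$.
- (iii) If $\deg X\le rk$ and $|\operatorname{Im}z|\le b$, then $\|X(z)\|_*\le M_Xe^{\lambda|\operatorname{Re}z|}$, where $M_X=6k4^r\|X\|_{\mathsf P}$.

*Proof.* (i) Draw $(w,Q)$ for $X$. Select a string $P$ overlapping $Q$ with probability $|G_P|/(\gamma rk)$. These probabilities sum to at most one, and with the remaining probability we return zero. Otherwise return
$$
w\,\gamma rk\operatorname{sign}(G_P)\,[P,Q].
$$
The commutator is zero or $\pm2i$ times a Pauli string. So this is a sampler for $[G,X]$ of order $(r+1)k$ and size $\lambda rM$. Iterate.

(ii) The Leibniz rule gives $\|[P,X]\|\le\sum_{v\in\operatorname{supp}P}c_v(X)$. Multiply by $|G_P|$ and sum over $P$.

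(iii) Every $X$ has a sampler of size $\|X\|_{\mathsf P}$, so (i) also bounds Pauli norms. For real $|y|\le b$, the exponential series gives
$$
\|X(iy)\|_*\le3k\|X\|_{\mathsf P}\sum_{j\ge0}(r+j)\binom{r+j-1}j2^{-j}=3kr2^{r+1}\|X\|_{\mathsf P}\le M_X.
$$
Real-time evolution preserves the operator norm. It remains to show that $I(Y(t))\le e^{\lambda|t|}I(Y)$ for every operator $Y$ and real $t$.

Let $G^{(u)}$ be the sum of the terms of $G$ that act on $u$, and let $\sigma\in\mathcal A_u$. Since $G-G^{(u)}$ commutes with $\sigma$,
$$
\frac d{dt}[\sigma,Y(t)]=i\big[G-G^{(u)},[\sigma,Y(t)]\big]+i\big[\sigma,[G^{(u)},Y(t)]\big].
$$
The first term generates a unitary conjugation. Hence, for $t\ge0$,
$$
c_u(Y(t))\le c_u(Y)+2\int_0^t\|[G^{(u)},Y(s)]\|\,ds.
$$
Each term of $G$ occurs in at most $k$ of the $G^{(u)}$. The argument for (ii) therefore gives $\sum_u\|[G^{(u)},Y(s)]\|\le k\gamma I(Y(s))$. Sum over $u$ and apply Grönwall's inequality. For negative times, replace $G$ by $-G$. ∎

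### A.2 Polynomial approximation of time evolution

Lemma 9(i) controls the Taylor series of $X(t)$ only for $|t|<1/\lambda$. To reach longer times we use analytic continuation, a method applied to quantum dynamics in [26].

**Lemma 10.** Let $f$ be an integrable complex function on $[-t_0,t_0]$, put $F=\int_{-t_0}^{t_0}|f|$, and let $d\ge1$. There is a polynomial $p_{f,d}$ of degree at most $d$, depending only on $f,t_0,d,\lambda$, such that for all $G\in\mathcal C$ and all $X$ with $\deg X\le rk$,
$$
\Big\|\int_{-t_0}^{t_0}f(t)X(t)\,dt-p_{f,d}(\operatorname{ad}_G)X\Big\|_*\le24FM_X\,e^{2\pi\lambda t_0}\exp\big(-\tfrac d2e^{-\pi\lambda t_0}\big).
$$
If $X$ has a sampler of order $rk$ and size $M$, then $p_{f,d}(\operatorname{ad}_G)X$ has one of order $(r+d)k$ and size $2^{d+r}FM$.

*Proof.* The function
$$
\theta(v)=\frac{2b}\pi\log\frac{1+v}{1-v}
$$
maps the unit disk onto the strip $|\operatorname{Im}z|<b$. Define polynomials $E_j$ by $e^{ix\theta(v)}=\sum_jE_j(x)v^j$. Since $\theta(0)=0$, the degree of $E_j$ is at most $j$. For $|v|<1$, Lemma 9(iii) gives
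$$
X(\theta(v))=\sum_jv^jE_j(\operatorname{ad}_G)X,\qquad \|X(\theta(v))\|_*\le M_X\Big(\frac2{1-|v|}\Big)^{1/\pi}.
$$
For $j\ge1$, Cauchy's estimate on the circle $|v|=j/(j+1)$ yields $\|E_j(\operatorname{ad}_G)X\|_*\le6(j+1)M_X$.

A real time $|t|\le t_0$ equals $\theta(v_t)$ for $v_t=\tanh(\pi\lambda t/2)$. We have $|v_t|\le a$, where $a=1-e^{-\pi\lambda t_0}$. Define
$$
p_{f,d}(x)=\sum_{j\le d}E_j(x)\int_{-t_0}^{t_0}f(t)\,v_t^j\,dt.
$$
The approximation error is at most
$$
6FM_X\sum_{j>d}(j+1)a^j\le\frac{6FM_X\,a^{d/2}}{(1-\sqrt a)^2}.
$$
The inequalities $1-\sqrt a\ge(1-a)/2$ and $a\le e^{-(1-a)}$ give the first claim.

For the second claim, write $p_{f,d}(x)=\sum_l\beta_lx^l$. The Taylor coefficients of $\theta$ are nonnegative, and $\theta(1/2)\le b$. Writing $[v^j]$ for the coefficient of $v^j$, we get
$$
|\beta_l|\le\frac F{l!}\sum_{j\le d}[v^j]\,\theta(v)^l\le\frac{F2^d\,\theta(1/2)^l}{l!}\le\frac{F2^db^l}{l!}.
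$$
By Lemma 9(i), the term $\beta_l\operatorname{ad}_G^lX$ has a sampler of size $F2^d\binom{r+l-1}l2^{-l}M$. These sizes sum to at most $2^{d+r}FM$. Choose $l$ with probability proportional to its size, draw from that sampler, and divide the result by that probability. ∎

### A.3 Proofs of Lemmas 3 and 4

For fixed $n$, the function $A(z)$ is entire and bounded on every horizontal strip. The Gaussian factor in $f_R$ therefore justifies the contour shifts below. By Lemma 9(ii), $\|[K,X]\|\le2\gamma\|X\|_*$ for every $X$.

**Part (a).** Put $\Psi(z)=e^{-Rz^2}A(z)$. Move the integral (6) to the line $\operatorname{Im}z=-b$ and split the sine into two exponentials. Then move the part containing $e^{iRz}$ to $\operatorname{Im}z=b$. This crosses a pole with residue $\Psi(0)=A$, so
$$
B-A=\frac1{2\pi i}\int_{\operatorname{Im}z=b}\frac{\Psi(z)e^{iRz}}z\,dz-\frac1{2\pi i}\int_{\operatorname{Im}z=-b}\frac{\Psi(z)e^{-iRz}}z\,dz.
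$$
Lemma 9(iii) and $b\le1/2$ give
$$
\|B-A\|_*\le Ce^{-Rb+Rb^2}\int e^{-Rt^2+\lambda|t|}dt\le Ce^{-bR/2}.
$$

**Part (b) and the sampler for $\tilde L$.** Since $L=B(i/4)$, a contour shift gives $L=\int f(t)A(t)\,dt$ with $f(t)=f_R(t-i/4)$. For $R\ge4$,
$$
|f(t)|\le\tfrac4\pi e^{5R/16-Rt^2}\le e^{R/2-Rt^2}.
$$
Let $p=p_{f,d_1}$, with $t_0=2$ and $d_1=\lceil5e^{2\pi\lambda}R\rceil$.

Consider $X=\operatorname{ad}_G^jA$ for $j\in\{0,1,2\}$. Then $M_X\le C$ and $\operatorname{ad}_G^jL=\int f(t)X(t)\,dt$. By Lemma 9(iii), the times $|t|>2$ contribute at most
$$
Ce^{R/2-3R}\int e^{-Rt^2/4+\lambda|t|}dt\le Ce^{-2R}
$$
in the norm $\|\cdot\|_*$. On $[-2,2]$, the error in Lemma 10 is also at most $Ce^{-2R}$. Thus
$$
\|\operatorname{ad}_G^jL\|_*\le Ce^{R/2},\qquad \|\operatorname{ad}_G^j(L-\tilde L)\|_*\le Ce^{-2R}\qquad(j=0,1,2). \tag{12}
$$
The case $j=0$ proves (b). Lemma 10 also gives a sampler for $\tilde L$ of order $(d_1+1)k\le CR$ and size at most $e^{CR}$.

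**Part (c) and the sampler for $\tilde W$.** By (12) and the Leibniz rule,
$$
\|W\|\le\tfrac14\|[G,L^\dagger L]\|\le Ce^R.
$$
Put $Y=\operatorname{ad}_G^2(\tilde L^\dagger\tilde L)$. In the same way, $\|Y\|\le Ce^R$ and $\|\operatorname{ad}_G^2(L^\dagger L)-Y\|\le Ce^{-R}$.

Take $t_0=R/\pi\ge1$, so that $\mu$ has mass at most $e^{-2R}$ outside $[-t_0,t_0]$. Real-time evolution preserves the operator norm, and hence
$$
\Big\|[G,W]-\int_{-t_0}^{t_0}\mu(t)Y(t)\,dt\Big\|\le Ce^{-R}.
$$
Two independent draws for $\tilde L$ give a sampler for $\tilde L^\dagger\tilde L$. By Lemma 9(i), both $[G,\tilde L^\dagger\tilde L]$ and $Y$ then have samplers of order $(2d_1+4)k$ and size $e^{CR}$. In particular, $M_Y\le e^{CR}$.

Let $q=p_{\mu,d_2}$ with $d_2=\lceil CRe^{\lambda R}\rceil$. For large enough $C$, Lemma 10 shows that the last integral is within $e^{-R}$ of $q(\operatorname{ad}_G)Y=[G,\tilde W]$. This proves (c).

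Finally, apply the second claim of Lemma 10 to $[G,\tilde L^\dagger\tilde L]$. It gives a sampler for $\tilde W$ of order $(2d_1+4+d_2)k\le e^{CR}$ and size $2^{d_2}e^{CR}\le\exp(e^{CR})$. Counting commutators gives the times stated in Lemma 4. ∎

## B Proof of Lemma 5

Here $|\cdot|$ and the dot product refer to coefficient vectors. Put $a=\gamma\sqrt n$ and $\Lambda=M\sqrt m$. Then $|g^t|\le\Lambda$, and every $G\in\mathcal C$ satisfies $|G|^2\le\gamma\|G\|_{\mathsf P}\le a^2$.

Projection onto $\mathcal C$ does not increase the distance to $H$, so
$$
2\eta\,g^t\cdot(G^t-H)\le|G^t-H|^2-|G^{t+1}-H|^2+\eta^2\Lambda^2.
$$
Summing, with $G^1=0$ and $\eta=a/(\Lambda\sqrt T)$, gives $\sum_tg^t\cdot(G^t-H)\le a\Lambda\sqrt T$.

The variables $(\mathbb E[g^t\mid g^1,\dots,g^{t-1}]-g^t)\cdot(G^t-H)$ are martingale differences bounded by $4a\Lambda$. By Azuma's inequality, their sum is at most $4a\Lambda\sqrt{2T\log(1/\delta')}$ with probability at least $1-\delta'$. On that event, convexity gives
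$$
\Phi(\bar G)\le\frac1T\sum_t\Phi(G^t)\le\zeta+7a\Lambda\sqrt{\frac{\log(1/\delta')}T}\le2\zeta.\qquad∎
$$

## C Curvature bounds

### C.1 Proof of Lemma 2

**The kernel.** For $|s|<1/4$, let
$$
\kappa_s(t)=\frac{2\cos(2\pi s)\cosh(2\pi t)}{\cosh^2(2\pi t)-\sin^2(2\pi s)}.
$$
This is the sum of the Poisson kernels for the two sides of a strip. Its Fourier transform is [13, §3.981]
$$
\int\kappa_s(t)e^{i\xi t}dt=\frac{\cosh(\xi s)}{\cosh(\xi/4)}. \tag{13}
$$
Define $\mu(t)=\int_0^{1/4}\kappa_s(t)\,ds$. Integrating (13) in $s$ gives
$$
\int\mu(t)e^{i\xi t}dt=\frac{\tanh(\xi/4)}\xi, \tag{14}
$$
and in particular $\int\mu=1/4$. For $|t|\ge1$, we have $\kappa_s(t)\le2\cosh(2\pi t)/\sinh^2(2\pi t)\le5e^{-2\pi|t|}$. This implies the stated tail bound on $\mu$.

**An analytic interpolation.** Consider the entire matrix-valued function
$$
V(z)=\rho^{1/4+z}\,e^{zG}Be^{-zG}\,\rho^{1/4-z}.
$$
Since $\log\rho$ equals $-H$ plus a scalar,
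$$
V'(z)=\rho^{1/4+z}\,[K,e^{zG}Be^{-zG}]\,\rho^{1/4-z}.
$$
Put $\mathcal N(s,t)=\|V(s+it)\|_2^2$. Analyticity gives
$$
(\partial_s^2+\partial_t^2)\,\mathcal N=4\|V'(s+it)\|_2^2.
$$
Because $B$ is Hermitian, $V(z)^\dagger=V(-\bar z)$. Hence $\mathcal N$ is even in $s$.

On the line $s=-1/4$, the quantities we need are linear in $\rho$:
$$
\mathcal N(-\tfrac14,t)=\langle(L^\dagger L)(t)\rangle,\qquad \partial_s\mathcal N(-\tfrac14,0)=2\operatorname{Re}\langle L^\dagger[K,L]\rangle. \tag{15}
$$

**Integration by parts.** Decomposing $B$ into eigenoperators of $\operatorname{ad}_G$ writes $\mathcal N$ as a finite sum $\sum_\xi N_\xi(s)e^{i\xi t}$ over distinct real frequencies. Each $N_\xi$ is smooth and even. By (13) and two integrations by parts,
$$
\begin{aligned}
4\int_{-1/4}^{1/4}\!\int\kappa_s(t)\|V'(s+it)\|_2^2\,dt\,ds
&=\sum_\xi\int_{-1/4}^{1/4}\frac{\cosh\xi s}{\cosh(\xi/4)}\big(N_\xi''(s)-\xi^2N_\xi(s)\big)\,ds\\
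&=-2\sum_\xi\Big(N_\xi'(-\tfrac14)+\xi\tanh(\xi/4)\,N_\xi(-\tfrac14)\Big)\\
&=-2\,\partial_s\mathcal N(-\tfrac14,0)+2\int\mu(t)\,\partial_t^2\mathcal N(-\tfrac14,t)\,dt\\
&=-4\operatorname{Re}\langle L^\dagger[K,L]\rangle-2\langle[G,W]\rangle.
\end{aligned}
$$
The third line uses (14). The fourth uses (15) and $\frac{d^2}{dt^2}X(t)=-(\operatorname{ad}_G^2X)(t)$. So the left side of (5) equals $\iint\kappa_s(t)\|V'(s+it)\|_2^2\,dt\,ds$.

**The lower bound.** On the disk $s^2+t^2\le1/64$,
$$
\kappa_s(t)\ge\frac{2\cos(\pi/4)}{\cosh(\pi/4)}\ge1.
$$
The function $\|V'\|_2^2$ is subharmonic, so its integral over this disk is at least $\frac\pi{64}\|V'(0)\|_2^2$. Finally, $\|V'(0)\|_2=\|[K,B]\|_\rho$ and $\pi/64>1/21$. ∎

### C.2 Proof of Lemma 6

We first show that an operator which is small in $\|\cdot\|_\rho$ still has small expectation after multiplication by local unitaries. Estimates of this kind appear for bounded degree in [1, 10].

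Put $\vartheta=4b=1/(k\gamma)$. We claim that, for Pauli strings $U_1,U_2$ of weight at most $k$ and every $X$,
$$
|\langle U_1XU_2\rangle|\le4\,\|X\|^{1-\vartheta}\|X\|_\rho^\vartheta. \tag{16}
$$
Let $U_1'=\rho^bU_1\rho^{-b}$ and $U_2'=\rho^{-b}U_2\rho^b$. Lemma 9(i), applied to $H$ with $r=1$, gives $\|U_i'\|\le\sum_j(b\lambda)^j=2$. By cyclicity of the trace and Hölder's inequality,
$$
|\langle U_1XU_2\rangle|=\big|\operatorname{tr}\big(U_2'\rho^{1-2b}U_1'\,\rho^bX\rho^b\big)\big|\le4\,\|\rho^bX\rho^b\|_{1/(2b)}.
$$
We now use the three-lines theorem for Schatten norms [4]. It states that if a matrix-valued function $\Psi$ is bounded and holomorphic on $0\le\operatorname{Re}z\le1$, then
$$
\|\Psi(\vartheta)\|_{2/\vartheta}\le\Big(\sup_t\|\Psi(it)\|\Big)^{1-\vartheta}\Big(\sup_t\|\Psi(1+it)\|_2\Big)^\vartheta.
$$
For $\Psi(z)=\rho^{z/4}X\rho^{z/4}$, the two suprema are $\|X\|$ and $\|X\|_\rho$. This proves (16).

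Now fix $P$ of weight $w$, and choose $A\in\mathcal A_u$ that anticommutes with $P$. Let $U$ range over the $4^w$ Pauli strings supported in $\operatorname{supp}P$. Define $\chi(U)\in\{\pm1\}$ by $UPU=\chi(U)P$. By orthogonality of these signs, the map
$$
X\mapsto4^{-w}\sum_U\chi(U)\,UXU
$$
keeps exactly the terms $Q\succeq P$ of $X$.

All such terms anticommute with $A$. The part of $K$ that anticommutes with $A$ is $\frac12A[A,K]$. Therefore
$$
\partial_PK=\frac12\,4^{-w}\sum_U\chi(U)\,(PUA)\,[A,K]\,U.
$$
Up to a phase, $PUA$ is a Pauli string of weight at most $k$. Also $\|[A,K]\|\le4\gamma$. Applying (16) to each summand gives
$$
|\langle\partial_PK\rangle|\le2(4\gamma)^{1-\vartheta}\|[A,K]\|_\rho^\vartheta\le8\gamma\,\|[A,K]\|_\rho^{1/(k\gamma)}.\qquad∎
$$
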